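# On the Mesh-Independent Convergence of Damped Additive Schwarz Methods with Random Loads and Variable Damping

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the one-level damped additive Schwarz method for variational inequalities, first in a reflexive Banach space and then for two-obstacle problems with energies of $s$-Laplacian type in linear finite element spaces. For $s>2$, the best known bound on the energy error for arbitrary data is $O(n^{-s/(s-2)})$, and it cannot be improved for all loads. We improve it for almost every realization of an explicit, arbitrarily small random perturbation of any given load. In two dimensions, with a rough perturbation that is small in $W^{-1,\infty}$, the energy error of the perturbed problem is at most $C2^{-(n/Z)^{1/4}}$, where the expectation of $Z$ is bounded uniformly over shape-regular meshes. In three dimensions, every exponent below $3s/(s-2)$ is obtained. Smoother perturbations give smaller, explicit gains. For every $1<s<\infty$ and without any perturbation, we also show that damping functions can replace the damping constants, so that the known orders of convergence hold with constants independent of the number of colors. All the estimates depend on the overlap.

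**Keywords:** domain decomposition methods; damped additive Schwarz method; subdomain coloring; variational inequalities; $s$-Laplacian; smoothed analysis

## 1. Introduction

The theory of Schwarz methods for linear problems is presented in [1]. Geometric convergence of an additive method for variational inequalities in Hilbert spaces was proved in [2], and unconstrained convex minimization in Banach spaces was treated in [3]. Our starting point is Theorem 1 of Badea [4]. It concerns a functional which is uniformly convex of power $p$ and smooth of power $q$, a convex set with a stable decomposition, and one damping constant for each color of the subdomains. The energy error is shown there to decay geometrically if $p=q=2$, and as $n^{-(q-1)/(p-q)}$ if $p>q$, with constants depending on the number of colors.

Park [5] raised the latter exponent to $p(q-1)/(p-q)$. To our knowledge this is still the best general estimate, and the same exponent is found in [6] for randomly selected subspaces. An accelerated variant is proposed in [7], and the exact contraction factor of successive methods for composite quadratic problems is derived in [8]. For the unconstrained $s$-Laplacian, Lee and Park [9] proved asymptotically geometric convergence when the gradient of the discrete solution vanishes nowhere. Their rate involves a weighted Poincaré constant which depends on that solution.

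Random perturbations are a standard way to separate typical from exceptional data. This is the idea of smoothed analysis [10], recently applied to methods of continuous optimization in [11]. In finite dimension, almost every linear perturbation of a convex problem is nondegenerate [12], and quadratic growth at the minimizer follows from Alexandrov's theorem applied to the conjugate functional. These qualitative facts give no control of the constants when a mesh is refined.

In this paper, we obtain such control for two-obstacle problems in $W_0^{1,s}(\Omega)$, $\Omega\subset\mathbb R^d$, $s>2$. An arbitrary load is perturbed by a random multilevel series of size $\eta$, and the algorithm of [4] is applied, unchanged, to the perturbed problem. For our roughest perturbation and $d=2$, the expected number of iterations needed to reach the accuracy $\varepsilon$ is $O(\eta^{-(s-2)/(s-1)}\log^4(1/\varepsilon))$, uniformly in the mesh. The bounds of [4] and [5] are $O(\varepsilon^{-(s-2)})$ and $O(\varepsilon^{-(s-2)/s})$. The exponent is also improved in every dimension and for perturbations of every finite smoothness (Theorem 3). We assume no sign condition, regularity of the solution or discrete maximum principle.

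Our second result removes the number of colors from the estimates, for all $1<s<\infty$ and all loads, by letting the damping vary in space (Theorem 2). For $s\le2$ this is the only improvement that we claim.

Section 2 contains an abstract convergence theorem whose constants do not involve the dimension of the space. Section 3 verifies its hypothesis in finite element spaces and proves the two results. Section 4 shows by an example that some loads must be excluded, and that the power of $\eta$ above is optimal.

## 2. General Convergence Result

Let $V$ be a reflexive Banach space, $K\subset V$ a nonempty closed convex set, and $F:V\to\mathbb R$ a Gâteaux differentiable functional, coercive on $K$. As in [4], we suppose that there are $1<q\le2\le p$ and, for every $M>0$, constants $\alpha_M,\beta_M>0$ such that

$$\alpha_M\|v-w\|^p\le\langle F'(v)-F'(w),v-w\rangle,\qquad \|F'(v)-F'(w)\|\le\beta_M\|v-w\|^{q-1}\tag{1}$$

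whenever $\|v\|,\|w\|\le M$. Functionals are measured in the norm of $V'$, and $p'$, $q'$ are the conjugate exponents.

For $\xi\in V'$ we write $F_\xi=F-\langle\xi,\cdot\rangle$ and consider the inequality

$$u_\xi\in K:\quad\langle F'(u_\xi)-\xi,v-u_\xi\rangle\ge0\quad\text{for any }v\in K,\tag{2}$$

that is, the minimization of $F_\xi$ over $K$. The energy error is $\zeta_\xi(v)=F_\xi(v)-F_\xi(u_\xi)$.

We fix $\varepsilon_0>0$ and put $\varepsilon_l=2^{-l}\varepsilon_0$. Being convex and coercive, $F$ grows at least linearly on $K$. We can therefore fix $R,M>0$ such that, for $\|\xi\|\le R$, the functional $F_\xi$ is coercive on $K$ and every $v\in K$ with $\zeta_\xi(v)\le\varepsilon_0$ belongs to $K_M=\{v\in K:\|v\|\le M\}$. With $a=\alpha_M/p$, it follows from (1) and (2) that

$$a\|v-u_\xi\|^p\le\zeta_\xi(v),\qquad a\|u_\xi-u_{\xi'}\|^{p-1}\le\|\xi-\xi'\|\tag{3}$$

for $v\in K_M$ and $\|\xi\|,\|\xi'\|\le R$.

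Our perturbations have the form

$$\xi=\sum_k\omega_kg_k,\tag{4}$$

where $(g_k)$ is a countable family in $V'$ and the $\omega_k$ are independent and uniformly distributed on $[-1,1]$. The series is supposed to converge uniformly in $\omega=(\omega_k)$, with $\|\xi\|\le R$. The empty family gives the unperturbed problem. We set

$$r_k=(2\|g_k\|/a)^{1/(p-1)}.$$

By (3), changing $\omega_k$ alone moves $u_\xi$ by at most $r_k$.

Let $V_1,\dots,V_m$ be closed subspaces of $V$, one for each color, and fix $t_0\in(0,1/2]$. The following hypothesis contains two constants $S,T\ge0$. In the applications it holds for many pairs $(S,T)$, and the pair will be chosen according to the current error.

**Assumption 1.** *There are continuous functions $b_k:V\to[0,\infty)$, only finitely many of them nonzero, such that*

$$\sum_k\|g_k\|^{p'}b_k^*(v)\le S\quad\text{for }v\in K_M,\qquad\text{where }b_k^*(v)=\sup_{\|z\|\le r_k}b_k(v+z).\tag{5}$$

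*Moreover, for any $v,w\in K_M$ there are $v_i\in V_i$ with $\sum_iv_i=v-w$, $w+v_i\in K$ and*

$$\sum_{i=1}^m[F(w+tv_i)-F(w)]\le t[F(v)-F(w)]+t^qB(v,w)^{q/2},\qquad0\le t\le t_0,\tag{6}$$

*where*

$$B(v,w)=\sum_kb_k(v)\langle g_k,v-w\rangle^2+S\|v-w\|^p+T\|v-w\|^2.$$

The following method is the one in [4]. When the subdomains of one color do not interact, each of its local problems splits into independent subdomain problems.

**Algorithm 1.** *Choose $u^0\in K$ and $\varrho_i>0$ with $\sum_i\varrho_i\le1$. Given $u^n$, let $w_i^{n+1}$ minimize $F_\xi(u^n+z)$ over the $z\in V_i$ with $u^n+z\in K$, and put $u^{n+1}=u^n+\sum_i\varrho_iw_i^{n+1}$.*

We write $\rho=\min_i\varrho_i$, so that $\rho\le1/m$.

The analysis rests on the width of a sublevel set in the direction of a functional $g$. For $0<\varepsilon\le\varepsilon_0$, let

$$W(\xi,g,\varepsilon)=\sup\{\langle g,v-u_\xi\rangle^2:\ v\in K,\ \zeta_\xi(v)<\varepsilon\}.$$

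This function is lower semicontinuous in $\xi$, hence measurable. By convexity, it does not change if we allow $\zeta_\xi(v)\le\varepsilon$. From (3) we only get $W=O(\varepsilon^{2/p})$, but its average is of order $\varepsilon$.

**Lemma 1.** *If $\|\xi+tg\|\le R$ for $|t|\le1$, then*

$$\frac12\int_{-1}^1W(\xi+tg,g,\varepsilon)\,dt\le4(2/a)^{1/(p-1)}\|g\|^{p'}\varepsilon.\tag{7}$$

**Proof.** We may suppose $g\ne0$. With $r=(2\|g\|/a)^{1/(p-1)}$, the right-hand side of (7) is $4\|g\|r\varepsilon$, and $\|g\|r=ar^p/2$.

If $\varepsilon=y\|g\|r$ with $y\ge1$, then (3) gives, for every $t$,

$$W\le\|g\|^2(\varepsilon/a)^{2/p}\le\|g\|^2yr^2=\|g\|r\varepsilon.$$

Now let $\varepsilon<\|g\|r$. If $v\in K$ and $\zeta_{\xi+tg}(v)<\varepsilon$ for some $|t|\le1$, then $v\in K_M$ and $F_{\xi+tg}(v)<F_{\xi+tg}(u_\xi)+\varepsilon$. Hence

$$a\|v-u_\xi\|^p\le\varepsilon+\|g\|\,\|v-u_\xi\|,$$

which forces $\|v-u_\xi\|\le r$. All the corresponding values $\langle g,v\rangle$ thus lie in one interval $I$ of length $2\|g\|r$.

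Define

$$H(x)=\inf\{F_\xi(v):v\in K,\ \langle g,v\rangle=x\},\qquad G(t)=-\min_KF_{\xi+tg}.$$

Both functions are convex, and $H$ may take the value $+\infty$. The continuous function $t\mapsto\langle g,u_{\xi+tg}\rangle$ is a subgradient of $G$, so it equals $G'$. Put

$$\Delta(x,t)=H(x)-tx+G(t)=\inf\{\zeta_{\xi+tg}(v):v\in K,\ \langle g,v\rangle=x\}\ge0$$

and $U=\{(x,t):|t|\le1,\ \Delta(x,t)<\varepsilon\}\subset I\times[-1,1]$. We integrate $|\partial_t\Delta|=|x-G'(t)|$ over $U$ in both orders.

For fixed $x$, the section of $U$ is an interval on which the convex function $\Delta(x,\cdot)$ has values in $[0,\varepsilon)$. Its total variation there is at most $2\varepsilon$. For fixed $t$, the section is the interval $\{\langle g,v\rangle:v\in K,\ \zeta_{\xi+tg}(v)<\varepsilon\}$, which contains $G'(t)$. The integral of $|x-G'(t)|$ over it is at least $W(\xi+tg,g,\varepsilon)/2$. Therefore

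$$\frac12\int_{-1}^1W\,dt\le\iint_U|x-G'(t)|\,dx\,dt\le2\varepsilon|I|=4\|g\|r\varepsilon.\qquad\square$$

We can now estimate the number of iterations.

**Theorem 1.** *In the above setting, suppose that Assumption 1 holds with each of the pairs $(S_l,T_l)$, $l\ge0$. Then there are random variables $0\le Y_1\le Y_2\le\cdots$ with*

$$\mathbb EY_L\le C(a,p)\sum_{l=0}^{L-1}\left(S_l\,\varepsilon_l^{1-2/q}+T_l\,\varepsilon_l^{2/p-2/q}\right)\tag{8}$$

*and with the following property. For every $\omega$ and every $u^0\in K$ with $\zeta_\xi(u^0)\le\varepsilon_0$, the iterates of Algorithm 1 satisfy*

$$a\|u^n-u_\xi\|^p\le\zeta_\xi(u^n)\le\varepsilon_L\quad\text{for }n\ge N_L:=\frac3\rho\left(\frac L{t_0}+4^{1/(q-1)}Y_L^{q'/2}\right).\tag{9}$$

**Proof.** Write $\zeta_n=\zeta_\xi(u^n)$. By convexity, $u^{n+1}\in K$ and

$$\zeta_{n+1}-\zeta_n\le\sum_i\varrho_i[F_\xi(u^n+w_i^{n+1})-F_\xi(u^n)].\tag{10}$$

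Every bracket is nonpositive. Thus $(\zeta_n)$ is nonincreasing, $u^n\in K_M$, and we may replace $\varrho_i$ by $\rho$ in (10). Since $\sum_iv_i=v-w$, inequality (6) also holds for $F_\xi$. We use it with $v=u_\xi$ and $w=u^n$, and compare $w_i^{n+1}$ with $tv_i$. This gives

$$\zeta_{n+1}\le\zeta_n-\rho\left(t\zeta_n-t^qB(u_\xi,u^n)^{q/2}\right),\qquad0\le t\le t_0.\tag{11}$$

No other property of the algorithm is used below.

Fix $l$, take the functions $b_k$ belonging to $(S_l,T_l)$, and put $W_k=W(\xi,g_k,\varepsilon_l)$. If $\zeta_n\le\varepsilon_l$, then (3) yields $B(u_\xi,u^n)\le\varepsilon_lX_l$, where

$$X_l=\varepsilon_l^{-1}\sum_kb_k(u_\xi)W_k+a^{-1}S_l+a^{-2/p}T_l\,\varepsilon_l^{2/p-1}.$$

The factors $b_k(u_\xi)$ and $W_k$ are not independent. To separate them, let $\xi^{(k)}$ be obtained from $\xi$ by replacing $\omega_k$ with an independent copy. Then $b_k(u_\xi)\le b_k^*(u_{\xi^{(k)}})$. The right-hand side is measurable, because $b_k^*$ is lower semicontinuous, and it does not depend on $\omega_k$. We integrate first in $\omega_k$ by Lemma 1, and then use that $\xi^{(k)}$ and $\xi$ have the same law:

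$$\mathbb E[b_k(u_\xi)W_k]\le4(2/a)^{1/(p-1)}\varepsilon_l\|g_k\|^{p'}\,\mathbb E\,b_k^*(u_\xi).$$

Summing over $k$ and using (5), we get

$$\mathbb EX_l\le C(a,p)\left(S_l+T_l\,\varepsilon_l^{2/p-1}\right).\tag{12}$$

Next, choose $t$ by

$$\frac1t=\max\left\{\frac1{t_0},\ 4^{1/(q-1)}\left(\varepsilon_l^{1-2/q}X_l\right)^{q'/2}\right\},$$

so that $t^q(\varepsilon_lX_l)^{q/2}\le t\varepsilon_l/4$. Whenever $\varepsilon_l/2<\zeta_n\le\varepsilon_l$, inequality (11) gives $\zeta_n-\zeta_{n+1}\ge\rho t\varepsilon_l/4$. There are consequently at most $1+2/(\rho t)\le3/(\rho t)$ such indices $n$.

Set $Y_L=\sum_{l<L}\varepsilon_l^{1-2/q}X_l$. Adding these counts for $l<L$ and using $q'/2\ge1$, we obtain (9). Estimate (8) follows from (12). $\square$

**Remark 1.** (1) Assumption 2 of [4] requires a decomposition as above with $\sum_i\|v_i\|^s\le C_0^s\|v-w\|^s$. By (1) and convexity, it implies Assumption 1 with $b_k=0$, $S=0$, $t_0=1/2$ and

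$$T^{q/2}=q^{-1}\beta_{(1+C_0)M}\,m^{\max\{0,1-q/s\}}C_0^q.$$

For this pair, Theorem 1 gives geometric convergence if $p=q=2$, and the exponent $p(q-1)/(p-q)$ of [5] if $p>q$. Our gain comes from the term containing $S_l$ in (8), in which $p$ has been replaced by $2$.

(2) The double counting in Lemma 1 is a form of the sweeping-tangent principle [13]. Varying one random coefficient while freezing the others is familiar from isolation lemmas in discrete optimization [14].

## 3. Damped Additive Schwarz Methods in Finite Element Spaces

Let $\Omega\subset Q_0=(0,1)^d$ be a polyhedral domain with a conforming, shape-regular simplicial mesh, and let $h$ be the smallest diameter of an element. The space $V$ consists of the continuous piecewise linear functions vanishing on $\partial\Omega$. Its norm is $\|v\|=\|\nabla v\|_{L^s(\Omega)}$, with $1<s<\infty$. Functions are extended by zero outside $\Omega$, and $\Pi_h$ denotes nodal interpolation. We take

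$$K=\{v\in V:\varphi\le v\le\psi\text{ at the nodes}\}\ne\emptyset,\qquad F(v)=\int_\Omega\Phi(x,\nabla v)\,dx-\langle f,v\rangle,$$

where $f\in W^{-1,s'}(\Omega)$ and the obstacles may take infinite values.

The integrand is measurable in $x$ and of class $C^1$ in $z$. Both $\Phi$ and $A=\nabla_z\Phi$ vanish at $z=0$. With $p=\max\{s,2\}$ and $q=\min\{s,2\}$, and omitting $x$, we assume

$$\begin{aligned}(A(z)-A(y))\cdot(z-y)&\ge\alpha(1+|z|+|y|)^{s-p}|z-y|^p,\\|A(z)-A(y)|&\le\beta(1+|z|+|y|)^{s-q}|z-y|^{q-1},\end{aligned}\tag{13}$$

with $\alpha,\beta>0$. The model case is $\Phi=|z|^s/s$. Hölder's inequality gives (1). Also $F(v)\ge c\|v\|^s-C$, so any $R$ can be used in Section 2.

In this section, $C$ and $c$ are positive constants depending only on $d,s,\alpha,\beta,\varepsilon_0$, on the shape regularity, on upper bounds for $\|f\|$ and $\min_K\|v\|$, and on the parameters $\chi,\nu$ introduced below. The constants $M$ and $a$ can be chosen with the same dependence.

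Let $\Omega_1,\dots,\Omega_m\subset\Omega$ be open sets covering $\Omega$, and let $V_i=\{v\in V:v=0\text{ in }\Omega\setminus\Omega_i\}$. We suppose that the mesh resolves these sets, in the sense that $v\in V$ belongs to $V_i$ as soon as it vanishes at the nodes in $\Omega\setminus\Omega_i$. Each $\Omega_i$ may be a single subdomain or the union of the subdomains of one color.

The overlap parameter is a number $\delta\in(0,1]$ such that, for every $y\in\mathbb R^d$, the set $\{x\in\Omega:|x-y|<\delta\}$ lies in some $\Omega_i$. This holds, for instance, if the parts of a nonoverlapping partition are enlarged by the distance $2\delta$.

We first construct a partition of unity whose bounds do not involve $m$. Divide $\mathbb R^d$ into disjoint Borel sets $U_i$ such that the above inclusion holds with the index $i$ for all $y\in U_i$. Let $\kappa(y)$ be the multiple of $(1-|y|/\delta)_+^p$ with integral one, and put

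$$\theta_i(x)=\int_{U_i}\kappa(x-y)\,dy.$$

Then $\theta_i\ge0$, $\sum_i\theta_i=1$, and $\theta_i=0$ in $\Omega\setminus\Omega_i$. The function $\kappa^{1/p}$ has Lipschitz constant $C\delta^{-1-d/p}$ and is supported in a ball of radius $\delta$. The triangle inequality in each $L^p(U_i)$ therefore gives

$$\sum_i|\theta_i(x)^{1/p}-\theta_i(x')^{1/p}|^p\le\|\kappa^{1/p}(x-\cdot)-\kappa^{1/p}(x'-\cdot)\|_{L^p(\mathbb R^d)}^p\le C\frac{|x-x'|^p}{\delta^p}.\tag{14}$$

On each element, let $\bar\theta_i$ be the mean of the values of $\theta_i$ at the vertices. For $w\in K$ we define

$$K_i(w)=\{\Pi_h(\theta_i(v-w)):v\in K\}\subset V_i,$$

$$F_i(w;z)=\int_{\{\bar\theta_i>0\}}\bar\theta_i\left[\Phi\left(\nabla w+\frac{\nabla z}{\bar\theta_i}\right)-\Phi(\nabla w)\right]dx-\langle f,z\rangle,\qquad z\in K_i(w).$$

The set $K_i(w)$ is again of two-obstacle type, and its members vanish on the elements where $\bar\theta_i=0$. The functional $F_i(w;\cdot)$ is strictly convex and coercive on it.

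**Algorithm 2.** *Choose $u^0\in K$. Given $u^n$, let $z_i^{n+1}$ minimize $F_i(u^n;z)-\langle\xi,z\rangle$ over $K_i(u^n)$, and put $u^{n+1}=u^n+\sum_iz_i^{n+1}$.*

If $\theta_i$ is replaced by the constant $\varrho_i$ and $z$ is restricted to $V_i$, we recover Algorithm 1 with $z_i^{n+1}=\varrho_iw_i^{n+1}$. The $\theta_i$ thus act as damping functions. The local sets are in the spirit of Tai's constraint decomposition [15], and the local functionals use the convexity device of De Pierro [16].

At every node, $u^{n+1}$ is a convex combination of admissible values, so $u^{n+1}\in K$. Jensen's inequality with the weights $\bar\theta_i$ gives

$$F\Big(w+\sum_iz_i\Big)-F(w)\le\sum_iF_i(w;z_i)\quad\text{for }z_i\in K_i(w).\tag{15}$$

The next estimate serves both algorithms. For $s>2$, its quadratic term contains no derivative of $v-w$.

**Lemma 2.** *Let $v,w\in K_M$, $e=v-w$ and $v_i=\Pi_h(\theta_ie)$. Then $\sum_iv_i=e$ and $w+v_i\in K$. For $0\le t\le\delta/2$ we have $tv_i\in K_i(w)$ and*

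$$\sum_i[F(w+tv_i)-F(w)]\le\sum_iF_i(w;tv_i)\le t[F(v)-F(w)]+C(t/\delta)^q\,\mathcal R,\tag{16}$$

*where $\mathcal R=\|e\|^s$ if $s\le2$, and*

$$\mathcal R=\|e\|^s+\int_\Omega\mu_ve^2,\qquad\mu_v=(1+|\nabla v|)^{s-2},\qquad\text{if }s>2.$$

*In both cases $\mathcal R\le C\|e\|^q$.*

**Proof.** The assertions preceding (16) are checked at the nodes. The first inequality in (16) holds term by term, because $\Phi$ is convex and $\bar\theta_i\le1$.

Consider an element $\tau$ with vertices $x_j$ and barycentric coordinates $\lambda_j$, and write $\hat e=\max_\tau|e|$. On $\tau$,

$$\nabla v_i=\bar\theta_i(\nabla e+y_i),\qquad\bar\theta_iy_i=\sum_j(\theta_i(x_j)-\bar\theta_i)\,e(x_j)\nabla\lambda_j,$$

where we take $y_i=0$ if $\bar\theta_i=0$. Clearly $\sum_i\bar\theta_iy_i=0$. Since $\theta_i(x_j)\le(d+1)\bar\theta_i$, we have

$$|\theta_i(x_j)-\theta_i(x_{j'})|\le C\bar\theta_i^{\,1-1/p}\,|\theta_i(x_j)^{1/p}-\theta_i(x_{j'})^{1/p}|.$$

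Together with (14) and $|\nabla\lambda_j|\le C/\operatorname{diam}\tau$, this proves

$$\sum_i\bar\theta_i|y_i|^r\le C(\hat e/\delta)^r\tag{17}$$

for $r=p$. By Jensen's inequality, (17) holds for $1\le r\le p$.

As $2t\le1$, two applications of convexity give

$$\Phi(\nabla w+t\nabla e+ty_i)-\Phi(\nabla w)\le t[\Phi(\nabla v)-\Phi(\nabla w)]+\tfrac12[\Phi(\nabla w+2ty_i)-\Phi(\nabla w)].$$

We multiply by $\bar\theta_i$, sum over $i$, and expand the last bracket at $\nabla w$. The linear terms cancel because $\sum_i\bar\theta_iy_i=0$. By (13) and (17), the remainder is at most

$$C(t\hat e/\delta)^s\quad\text{if }s\le2,\qquad C\mu_w(t\hat e/\delta)^2+C(t\hat e/\delta)^s\quad\text{if }s>2.$$

On $\tau$ the weight $\mu_w$ is constant and $e$ is affine. After integration we may therefore replace $\hat e$ by $|e|$, at the cost of a constant.

Finally, $t/\delta\le1$ and $\|e\|_{L^s}\le C\|e\|$. For $s>2$ we also have $\mu_w\le C(\mu_v+|\nabla e|^{s-2})$ and $\int|\nabla e|^{s-2}e^2\le C\|e\|^s$. This proves (16). The last assertion follows from Hölder's inequality and $\|v\|,\|w\|\le M$. $\square$

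From now on $t_0=\delta/2$, and

$$\rho=\min_i\varrho_i\ \text{ for Algorithm 1},\qquad\rho=1\ \text{ for Algorithm 2}.\tag{18}$$

Suppose that $B$ has the form required in Assumption 1, satisfies (5), and that $B^{q/2}\ge C\delta^{-q}\mathcal R$ with the constant of (16). Then Assumption 1 holds. Moreover, (15), the minimality of $z_i^{n+1}$ and (16) show that Algorithm 2 does not increase the energy and satisfies (11) with $\rho=1$. For such $B$, Theorem 1 applies to both algorithms.

We begin with the unperturbed problem.

**Theorem 2.** *Let $1<s<\infty$, let (13) hold, and take $\xi=0$. If $u^0\in K$ and $\zeta_\xi(u^0)\le\varepsilon_0$, then the iterates of Algorithms 1 and 2 satisfy, for $n\ge1$,*

*(i) $\zeta_\xi(u^n)\le2\varepsilon_0\exp(-c\rho\delta^2n)$ if $s=2$;*

*(ii) $\zeta_\xi(u^n)\le C(\rho\delta^{q'}n)^{-p(q-1)/(p-q)}$ if $s\ne2$.*

*In particular, for a given $\delta$, the bounds for Algorithm 2 are independent of the mesh size, the number of subdomains and the number of colors.*

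**Proof.** By Lemma 2, we can take $b_k=0$, $S_l=0$ and $T_l=C\delta^{-2}$. Theorem 1 gives $N_L\le C\rho^{-1}\delta^{-2}L$ if $s=2$, and

$$N_L\le C\rho^{-1}\delta^{-q'}2^{L(p-q)/(p(q-1))}$$

otherwise. Choose the largest $L$ for which this bound does not exceed $n$. If there is none, use $\zeta_\xi(u^n)\le\varepsilon_0$. $\square$

Now let $s>2$, so that $p=s$ and $q=2$. We construct a perturbation whose law does not depend on the mesh, the subdomains, the obstacles or $f$.

Let $\mathcal D_j$ be the family of dyadic subcubes of $Q_0$ with side $2^{-j}$. Fix $\chi\in C_c^\infty(Q_0)$ with $\chi\ge0$ and $\int\chi=1$, and let $\chi_Q$ be its translated and dilated copy in $Q$, again with integral one. If $\hat Q$ is the parent of $Q$, put

$$\ell_Q(e)=\int(\chi_Q-\chi_{\hat Q})\,e.$$

For the largest cube, put $\ell_{Q_0}(e)=\int\chi e$ and $\hat Q_0=Q_0$. Given an amplitude $0<\eta\le1$ and a smoothness index $\nu\ge0$, we define

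$$\xi=\sum_{j\ge0}\sum_{Q\in\mathcal D_j}\omega_Qg_Q,\qquad g_Q=\eta_j2^{-j(d-1)}\ell_Q,\qquad\eta_j=\eta\,2^{-\nu j}(j+1)^{-s'}.\tag{19}$$

Poincaré's inequality, or Friedrichs' inequality if $j=0$, gives $|\langle g_Q,e\rangle|\le C\eta_j\int_{\hat Q}|\nabla e|$. Consequently,

$$\|g_Q\|^{s'}\le C\eta_j^{s'}|Q|,\qquad\sum_{Q\in\mathcal D_j}|\langle g_Q,e\rangle|\le C\eta_j\|\nabla e\|_{L^1}.\tag{20}$$

Thus (19) converges uniformly in $\omega$, and the norm of $\xi$ is at most $C\eta$ in $W^{-1,\infty}$, hence also in $V'$. For $\nu=0$, the series is understood as a distribution. If $\nu\ge1$ is an integer, termwise differentiation shows that $\xi$ is a function with $\|\xi\|_{C^{\nu-1}}\le C\eta$.

We write

$$\gamma=\frac{s-2}{s-1},\qquad D=d+\nu\gamma,\qquad\Lambda=\frac1{\rho\,\delta^2\eta^\gamma}.$$

**Theorem 3.** *Let $s>2$, let (13) hold, and let $f$ and the obstacles be arbitrary, with $K\ne\emptyset$. Apply Algorithm 1 or 2 to problem (2), with $\xi$ given by (19). There are random variables $N_L$, $L\ge1$, such that*

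$$a\|u^n-u_\xi\|^s\le\zeta_\xi(u^n)\le2^{-L}\varepsilon_0\quad\text{for }n\ge N_L,$$

*simultaneously for all $u^0\in K$ with $\zeta_\xi(u^0)\le\varepsilon_0$. They satisfy the following estimates, with $C$ independent of the mesh size, $m$, $\delta$ and $\eta$.*

*(i) If $D<2$, then $\mathbb EN_L\le C\Lambda L$.*

*(ii) If $D=2$, in particular if $d=2$ and $\nu=0$, then*

$$\mathbb EN_L\le C\Lambda L\,\min\{L,\,1+|\log h|\}^3.\tag{21}$$

*Moreover, for each mesh there is a random variable $Z>0$ with $\mathbb EZ\le C\Lambda$ such that, for all these $u^0$,*

$$\zeta_\xi(u^n)\le2\varepsilon_0\,2^{-(n/Z)^{1/4}},\qquad n\ge0.\tag{22}$$

*(iii) If $D>2$, then*

$$\mathbb EN_L\le C\Lambda L\,2^{L/\Gamma},\qquad\Gamma=\frac s{s-2}\cdot\frac D{D-2}.\tag{23}$$

*Almost surely, $\zeta_\xi(u^n)=O(n^{-\Gamma_1})$ for every $\Gamma_1<\Gamma$.*

**Proof.** We verify Assumption 1 for a family of pairs indexed by a level $J\ge0$. Let $v,w\in K_M$ and $e=v-w$. Denote by $P_Je$ the function equal to $\int\chi_Qe$ on each $Q\in\mathcal D_J$. Telescoping, and Poincaré's inequality on each cube, give

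$$P_Je=\sum_{j=0}^J\sum_{Q\in\mathcal D_j}\ell_Q(e)\mathbf 1_Q,\qquad\|e-P_Je\|_{L^s(Q_0)}\le C2^{-J}\|e\|.$$

Put

$$c_j=\left(\eta_j^{-\gamma}2^{j(d-2)}\right)^{1/2},\qquad\Sigma_J=\sum_{j=0}^Jc_j,\qquad\mu_v(Q)=\int_Q\mu_v.$$

We apply the Cauchy–Schwarz inequality with the weights $c_j$ to $P_Je$, and Hölder's inequality to $e-P_Je$. Since $\mu_v$ is bounded in $L^{s/(s-2)}(Q_0)$, we obtain

$$\int_\Omega\mu_ve^2\le2\Sigma_J\sum_{j=0}^J\frac1{c_j}\sum_{Q\in\mathcal D_j}\mu_v(Q)\ell_Q(e)^2+C4^{-J}\|e\|^2.\tag{24}$$

Accordingly, for $Q\in\mathcal D_j$ we choose

$$b_Q(v)=C\delta^{-2}\Sigma_J\,c_j^{-1}\eta_j^{-2}4^{j(d-1)}\mu_v(Q)\quad\text{if }j\le J,$$

and $b_Q=0$ if $j>J$.

To check (5), observe that (20) gives $r_Q^s=(2\|g_Q\|/a)^{s'}\le C|Q|$. Hence, for $\|z\|\le r_Q$,

$$\mu_{v+z}(Q)\le C\left(\mu_v(Q)+|Q|^{2/s}r_Q^{s-2}\right)\le C(\mu_v(Q)+|Q|)\le C\mu_v(Q).$$

Thus $b_Q^*\le Cb_Q$. Using (20), $2-s'=\gamma$ and $\sum_{Q\in\mathcal D_j}\mu_v(Q)\le C$, we find

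$$\sum_Q\|g_Q\|^{s'}b_Q^*(v)\le C\delta^{-2}\Sigma_J\sum_{j=0}^Jc_j^{-1}\eta_j^{-\gamma}2^{j(d-2)}=C\delta^{-2}\Sigma_J^2.$$

Since $\Sigma_J\ge c_0\ge1$, a constant of this size also covers the term $\|e\|^s$ in $\mathcal R$. By Lemma 2 and (24), Theorem 1 applies to both algorithms with any of the pairs

$$S=C\delta^{-2}\Sigma_J^2,\qquad T=C\delta^{-2}4^{-J}.\tag{25}$$

At the accuracy $\varepsilon_l$, we select $J=J_l=\lceil l(s-2)/(sD)\rceil$. We have

$$c_j^2=\eta^{-\gamma}(j+1)^\lambda2^{j(D-2)},\qquad\lambda=s'\gamma=1-(s-1)^{-2}\in(0,1),$$

and therefore

$$4^{-J_l}\varepsilon_l^{2/s-1}\le C2^{J_l(D-2)}\le C\Sigma_{J_l}^2.$$

As $q=2$, estimates (8) and (9) yield

$$\mathbb EN_L\le\frac C{\rho\delta^2}\sum_{l<L}\Sigma_{J_l}^2,\qquad\Sigma_J^2\le C\eta^{-\gamma}\begin{cases}1,&D<2,\\(J+1)^{2+\lambda},&D=2,\\(J+1)^\lambda2^{J(D-2)},&D>2.\end{cases}\tag{26}$$

This proves (i) and (23). By (23), the series $\sum_LL^{-3}2^{-L/\Gamma}N_L$ has finite expectation. Hence $N_L=O(L^32^{L/\Gamma})$ almost surely, which completes (iii).

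Let $D=2$. The inverse inequality gives

$$\|e\|^2\le Ch^{-2-d}\|e\|_{L^2}^2\le Ch^{-2-d}\int_\Omega\mu_ve^2.$$

There is thus a level $J^*\le C(1+|\log h|)$ at which the last term of (24) is at most half of the left-hand side. For $J=J^*$ we can then take $T=0$ in (25), after doubling $b_Q$ and $S$. We may therefore replace $J_l$ by $\min\{J_l,J^*\}$ in (26), and get

$$\mathbb EN_L\le C\Lambda L\min\{L,1+|\log h|\}^{2+\lambda}.$$

This implies (21). Finally, put $Z=\sup_{L\ge1}N_L/L^4$. Since $N_L$ is nondecreasing and $\lambda<1$,

$$\mathbb EZ\le\sum_{k\ge0}2^{-4k}\,\mathbb EN_{2^{k+1}}\le C\Lambda\sum_{k\ge0}2^{k(\lambda-1)}\le C\Lambda.$$

Taking $L=\lfloor(n/Z)^{1/4}\rfloor$ gives (22), the case $L=0$ being trivial. $\square$

**Remark 2.** (1) The exponent $\Gamma$ always exceeds the exponent $s/(s-2)$ of [5]. For $d=3$ and $\nu=0$ it is three times as large. For $d=2$ and $\nu=1$, the perturbation is a uniformly small continuous function and $\Gamma=s(3s-4)/(s-2)^2$. At $s=3$ this equals $15$, whereas the exponents of [4] and [5] are $1$ and $3$. We do not claim that $\Gamma$ or the power $1/4$ in (22) is optimal.

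(2) For Algorithm 1, Theorems 2 and 3 also hold in $V=W_0^{1,s}(\Omega)$, with the constraints imposed almost everywhere and with $L$ in place of the minimum in (21). In Lemma 2 one takes $v_i=\theta_ie$, $\bar\theta_i=\theta_i$, $y_i=e\nabla\theta_i/\theta_i$ and $\hat e=|e|$. Inequality (17) then follows from (14) by passing to the limit in difference quotients. As one probability measure serves for every $f$, the improved rates hold for almost every load in the spirit of prevalence [17].

(3) No coarse space is used, and nothing is assumed about the shape of the subdomains. For regular subdomains with small overlap, trace arguments give a better dependence on $\delta$ in the deterministic estimates; see [1,5].

## 4. Lower Bounds for a Model Problem

We finally show that the improvement in Theorem 3 cannot hold for every load. Let $s>2$, $K=V$, $f=0$ and

$$\Phi(x,z)=\frac1s|z|^s+\frac12\mathbf 1_{O}(x)|z|^2,$$

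where $O$ is a connected Lipschitz domain with $\overline O\subset\Omega$. This integrand satisfies (13). We suppose that $O\setminus\Omega_i$ has positive measure for every $i$. On all sufficiently fine meshes there is $v_*\in V$ with $v_*=1$ on $O$ and $\|v_*\|\le C$. Here the constants may also depend on $\Omega$, $O$ and the decomposition, but not on the mesh size.

**Proposition 1.** *There are $c_1,c_2,c_3>0$ with the following property. Let $\sigma>0$ be sufficiently small and $\|\xi\|\le c_1\sigma^{s-1}$. Then $u^0=\sigma v_*$ satisfies $\zeta_\xi(u^0)\le\varepsilon_0$, and the iterates of Algorithm 1 satisfy*

$$\zeta_\xi(u^n)\ge c_2\sigma^s\quad\text{for }n\le c_3\sigma^{2-s}.$$

**Proof.** Let $\ell(v)$ be the mean of $v$ over $O$, so that $|\ell(v)|\le C\|v\|$. Testing (2) with $v=0$ gives $\|u_\xi\|^{s-1}\le\|\xi\|$. For small $c_1$ we therefore have $|\ell(u_\xi)|\le\sigma/4$. Since $F\ge0$ and $\nabla u^0=0$ on $O$, we also have $\zeta_\xi(u^0)\le C\sigma^s\le\varepsilon_0$.

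The correction $w_i^{n+1}$ vanishes on $O\setminus\Omega_i$. Its optimality and Poincaré's inequality on $O$ give

$$F_\xi(u^n)-F_\xi(u^n+w_i^{n+1})\ge\frac12\int_O|\nabla w_i^{n+1}|^2\ge c\,\ell(w_i^{n+1})^2.$$

By (10) and $\sum_i\varrho_i\le1$, it follows that

$$\zeta_\xi(u^n)-\zeta_\xi(u^{n+1})\ge c\,\ell(u^{n+1}-u^n)^2.$$

Summation and the Cauchy–Schwarz inequality yield $|\ell(u^n)-\sigma|^2\le Cn\sigma^s$. If $c_3$ is small and $n\le c_3\sigma^{2-s}$, we conclude that $|\ell(u^n-u_\xi)|\ge\sigma/2$. The assertion now follows from (3). $\square$

We draw two consequences for Algorithm 1.

(1) Take $\xi=0$ and $\sigma=(c_3/n)^{1/(s-2)}$. For every large $n$, some initial guess with energy error at most $\varepsilon_0$ leaves an error of at least $cn^{-s/(s-2)}$. The exponent of [5] therefore cannot be raised in an estimate valid for all loads and all such initial guesses.

(2) Take any realization of (19) with small $\eta$, and let $\sigma=C\eta^{1/(s-1)}$ with $C$ large. Then $N_L\ge c\eta^{-\gamma}$ for some $L=O(\log(1/\eta))$. The power of $\eta$ in Theorem 3(i) and (ii) is therefore optimal.
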